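\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\hX}{\hat{\theta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Cost of Tracking the $K$-th Largest Mean Reward in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In prioritized spectrum access, the user of rank $K$ should obtain the throughput of the $K$-th best of $N$ unknown channels. Gai and Krishnamachari defined two regrets for this learning task and bounded both by $O(\ln n)$ over $n$ slots. We ask how small these regrets can be, and answer in two settings. First, on a fixed instance with distinct means and $1<K<N$, neither regret needs to grow. We give a policy whose type~1 regret is bounded and whose type~2 regret tends to zero. The accumulated error along a sample path has order $\sqrt{\ln n}$, and we find its optimal constant for Bernoulli rewards. Second, in the worst case over instances, both regrets have order $\min\{n,\sqrt{nN\ln(e\kappa)}\}$, where $\kappa=\min\{K,N-K+1\}$. For the median, and for every other interior quantile, the minimax type~2 regret is $(1+o(1))\sqrt{nN\ln N/8}$ when $N\to\infty$ and $n\gg N\ln N$. Tracking the median is thus easier than tracking the best arm on a fixed instance, and harder in the worst case.
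\end{abstract}

\section{Introduction}\label{sec:intro}

Secondary users in a cognitive radio network must learn the quality of the channels while sharing them. This is commonly modeled as a multi-player multi-armed bandit problem \cite{LZ,survey}. When the users are ranked, each faces a problem of its own: the user of rank $K$ aims at the $K$-th largest mean reward.

The case $K=1$ is the classic bandit problem with $N$ arms and $n$ slots. Its optimal regret has order $\ln n$ on a fixed instance \cite{LR} and order $\sqrt{nN}$ in the worst case \cite{ACFS,AB}. Bounded regret becomes possible with side information about the means \cite{BPR}.

For general $K$, Gai and Krishnamachari \cite{GK} introduced the policy SL($K$) and two measures of its performance. The \emph{type~1 regret} adds up, slot by slot, the distance between the expected reward and the target. The \emph{type~2 regret} is the distance between the expected total reward and the target total. They bound both by $O(\ln n)$ by charging for every play of a wrong arm. For $1<K<N$, however, some wrong arms pay too much and others pay too little. How much of the cost of learning can be cancelled, when neither the target nor the size of any error is known?

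We know of no sublogarithmic bound for either regret, and of no minimax analysis for $1<K<N$. The closest work concerns sample complexity. Feige \emph{et al.}~\cite{FRPU} showed that deciding whether at least $K$ of $N$ noisy bits are ones takes order $N\ln(e\kappa)$ queries, where $\kappa=\min\{K,N-K+1\}$. Wang \emph{et al.}~\cite{WGZW} and Gu \emph{et al.}~\cite{GLX} found the leading constant for a fixed noise level and vanishing error probability. Related logarithms occur in top-$K$ identification \cite{SJR}, and the estimation of the median of infinitely many arms is studied in \cite{WBHJT}. In those problems all samples cost the same. In ours, the cost of a sample has an unknown size and sign.

Our first contribution concerns fixed instances with $1<K<N$. We present a policy, BSL($K$), with bounded type~1 regret and vanishing type~2 regret. It knows neither the means nor the horizon. The cancellation also occurs along sample paths: the accumulated error in mean reward has expected absolute value $O(\sqrt{\ln n})$. We prove that this rate and its leading constant are optimal at almost every Bernoulli instance.

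Our second contribution concerns the worst case. We determine the order of both minimax regrets for all $n$, $N$ and $K$. For interior quantiles, we also determine the leading constant of the minimax type~2 regret.

Section~\ref{sec:form} defines the model. Section~\ref{sec:bsl} presents BSL($K$), and Section~\ref{sec:lb} proves the matching lower bound. Section~\ref{sec:mm} finds the minimax order, and Section~\ref{sec:sharp} the minimax constant. Section~\ref{sec:num} evaluates the constants on an example, and Section~\ref{sec:conc} lists open problems.

\section{Problem Formulation}\label{sec:form}

There are $N\ge2$ arms and one user. Arm $i$ gives i.i.d.\ rewards in $[0,1]$ with unknown mean $\theta_i$. In slot $t$ the user plays an arm $I_t$, possibly at random, and observes its reward. In the analysis we number the arms so that $\theta_1\ge\dots\ge\theta_N$; the policies do not know this order. Let $T_i(n)$ count the plays of arm $i$ up to slot $n$, and put
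\[
\delta_i=\theta_i-\theta_K,\qquad D_n=\sum_{t\le n}\delta_{I_t}=\sum_i\delta_iT_i(n).
\]
We study four regrets:
\begin{align*}
\R_0(n)&=\textstyle\sum_{t\le n}\E|\delta_{I_t}|,&
\R_1(n)&=\textstyle\sum_{t\le n}|\E\delta_{I_t}|,\\
\R_2(n)&=|\E D_n|,&\R_3(n)&=\E|D_n|.
\end{align*}
Here $\R_1$ and $\R_2$ are the regrets of types 1 and 2 in \cite{GK}. The regret $\R_0$ allows no cancellation, and $\R_3$ allows it only within a sample path. We have
\begin{equation}\label{eq:order}
\R_2\le\R_1\le\R_0,\qquad \R_2\le\R_3\le\R_0 .
\end{equation}
All four coincide when $K\in\{1,N\}$. The proof of Corollary~1 in \cite{GK} writes $\R_1=\R_0$ for every $K$, but only the inequality holds in general, and only the inequality is needed there.

We write $\R_r^*$ for the minimax value of $\R_r(n)$, that is, the infimum over policies that know $n$ of the supremum over reward distributions.

Since one arm is observed per slot, we may assume that the $s$-th play of arm $i$ returns the $s$-th term of an i.i.d.\ sequence, and that these sequences are independent. Let $\hX_{i,s}$ be the mean of the first $s$ terms, and let $d(\cdot,\cdot)$ be the Bernoulli Kullback--Leibler divergence. For $x,\gamma>0$ and either sign,
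\begin{align}
\P\{\exists s:\ \pm(\hX_{i,s}-\theta_i)\ge x+\gamma/s\}&\le e^{-8\gamma x},\label{eq:line}\\
\P\{s\,d(\hX_{i,s},\theta_i)>x\}&\le2e^{-x}.\label{eq:kl}
\end{align}
Inequality \eqref{eq:line} is the maximal inequality for the supermartingale $\exp(\pm8xs(\hX_{i,s}-\theta_i)-8x^2s)$. Inequality \eqref{eq:kl} is the Chernoff--Hoeffding bound \cite{Hoeffding}.

\section{Selective Learning with Balanced Exploration}\label{sec:bsl}

In this section and the next, $1<K<N$, and $\theta$ lies in the set $\Omega$ of vectors in $(0,1)^N$ with distinct entries. Put $d_i=d(\theta_i,\theta_K)$ and
\[
C_+=\sum_{i<K}\frac{\delta_i}{d_i},\qquad C_-=\sum_{i>K}\frac{|\delta_i|}{d_i}.
\]
Separating arm $i$ from arm $K$ takes about $(\ln n)/d_i$ plays. We balance these by extra plays of the best or the worst arm. Define $c_K=0$ and, for $i\ne K$,
\[
c_i=\frac1{d_i}+\one_{i=1}\frac{(C_--C_+)^+}{\delta_1}
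+\one_{i=N}\frac{(C_+-C_-)^+}{|\delta_N|}.
\]
Then $c^\top\delta=0$. Also define
\[
V(\theta)=\sum_i c_i\theta_i(1-\theta_i),\qquad
A=\frac{c\,\delta^\top-\delta\,c^\top}{\|\delta\|_2^2}.
\]
The matrix $A$ is antisymmetric, and $A\delta=c$. For any $x\in\Omega$, let $k(x)$ be the index of its $K$-th largest entry. Define $c(x)$ and $A(x)$ by the same formulas, with the arms ranked by $x$. These maps are locally Lipschitz on $\Omega$.

Substituting estimates into $c$ would leave a bias. We instead apply an estimate $\tilde A$ of $A$ to a conditionally unbiased estimate of $\delta$. The expected imbalance is then $\delta^\top\tilde A\delta$, which is zero for every antisymmetric $\tilde A$.

Let $t_0=0$ and $t_j=\lceil e^{j^6}\rceil$. Block $j$ consists of the slots in $(t_{j-1},t_j]$. Draw $U$ uniformly from $[0,1]$, once. The \emph{quotas} for block $j$ are defined from the reward sequences as follows.
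\begin{itemize}
\item Let $x_j=(\hX_{i,j^4})_i$. If two of the numbers $0,1,x_{j,1},\dots,x_{j,N}$ are closer than $1/j$, replace $x_j$ by a fixed point of $\Omega$.
\item Let $q_{j,i}=\lceil j^6c_i(x_j)\rceil$ for $i\ne k(x_j)$, and let $q_{j,k(x_j)}=j^{10}$. Let $y_{j,i}$ be the mean of samples $j^4+1,\dots,j^4+q_{j,i}$ of arm $i$.
\item The quota of arm $i$ is $Q_{j,i}=\lfloor\tau_{j,i}+U\rfloor$, where
\[
\tau_j=(j+2)^6A(x_j)\,(y_j-y_{j,k(x_j)}\one).
\]
\end{itemize}
By Pinsker's inequality, $q_{j,i}$ and $|Q_{j,i}|$ are bounded by a deterministic polynomial in $j$.

In block $j$, an arm $i$ played $s$ times has the confidence interval
\[
\{x:\ s\,d(\hX_{i,s},x)\le j^6+2\ln(js)\},
\]
of the kind used in KL-UCB \cite{GC}. An arm is \emph{certified} if $K-1$ intervals lie strictly above its own and the other $N-K$ lie strictly below. Algorithm~\ref{alg:bsl} gives the policy.

\begin{algorithm}[ht]
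\caption{Balanced selective learning (BSL($K$)), block $j$}\label{alg:bsl}
\begin{algorithmic}[1]
\State Play each arm $i$ until its total count $T_i$ is at least $j^4$, and then until it is at least $j^4+q_{j,i}$. Compute $Q_j$.
\State While no arm is certified, play a least played arm. Let $k$ be the certified arm.
\State List $(Q_{j,i}-T_i)^+$ copies of each arm $i\ne k$. Truncate the list, or pad it with copies of $k$, to fill the rest of the block.
\State Play the list in uniformly random order.
\end{algorithmic}
\end{algorithm}

Ties and truncation follow a fixed rule. A step that is unfinished when its block ends is abandoned. Apart from running sums, the policy stores a number of samples that is polynomial in $\ln n$.

\begin{theorem}\label{thm:bsl}
For any reward distributions on $[0,1]$ with $\theta\in\Omega$, BSL($K$) satisfies
\begin{gather*}
\sup_n\R_1(n)<\infty,\qquad \lim_{n\to\infty}\R_2(n)=0,\\
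\limsup_{n\to\infty}\frac{\R_3(n)}{\sqrt{\ln n}}\le\sqrt{\frac{2V(\theta)}{\pi}},
\end{gather*}
and $\R_0(n)\sim2\max\{C_+,C_-\}\ln n$.
\end{theorem}

\begin{IEEEproof}
Constants in this proof may depend on the instance.

\emph{Good blocks.} Let $G_j$ be the event that
(i) the block-$j$ intervals contain the true means for all arms and all sample sizes, and
(ii) $|\hX_{i,s}-\theta_i|\le j^{-3/2}$ for all $i$ and all $s\ge j^4$.
By \eqref{eq:kl}, (i) fails with probability at most $4Nj^{-2}e^{-j^6}$. By \eqref{eq:line} with $x=j^{-3/2}/2$ and $\gamma=j^4x$, (ii) fails with probability at most $2Ne^{-2j}$.

Fix a large constant $j_0$. On $G_j$ with $j\ge j_0$, we have $k(x_j)=K$, and both $x_j$ and $y_j$ equal $\theta+O(j^{-3/2})$. Hence, for $i\ne K$,
\begin{equation}\label{eq:quota}
\begin{split}
q_{j,i}&=c_ij^6+O(j^{9/2}),\\
Q_{j,i}&=c_i(j+2)^6+O(j^{9/2}).
\end{split}
\end{equation}
On the same event, arm $K$ is certified whenever
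\begin{equation}\label{eq:cert}
T_K\ge j^{10},\qquad T_i\ge(j^6+j^5)/d_i\quad(i\ne K).
\end{equation}
Indeed, each point $x$ of its interval is within $2j^{-3/2}$ of $\theta_K$. So $d(\hX_{i,T_i},x)\ge d_i(1-O(j^{-3/2}))$, which excludes $x$ from the interval of arm $i$. The intervals of earlier blocks are smaller, so \eqref{eq:cert} certifies $K$ in those blocks too.

Let $J\ge j_0$ be the least integer such that $G_j$ holds for all $j\ge J$. Then $J$ has an exponential tail. In block $J$, Steps 1 and 2 take polynomially many slots, the certified arm is $K$, and the list is not truncated. At the end of that block, $T_i\ge Q_{J,i}$ for $i\ne K$, and $T_K\ge2(J+1)^{10}$. By \eqref{eq:quota}, \eqref{eq:cert} and $c_i\ge1/d_i$, Steps 1 and 2 take no slots in block $J+1$. The same holds in all later blocks, by induction. From block $J$ on, the quotas of the arms $i\neq K$ are positive and increasing, so
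\begin{equation}\label{eq:max}
T_i(t_j)=\max\{T_i(t_J),Q_{j,i}\}\quad(j\ge J,\ i\ne K).
\end{equation}

Let $B=\sum_{i\ne K}T_i(t_J)$. We claim that $\E B<\infty$. Up to block $J$, Step 2 plays only arms with fewer than $J^{10}$ samples, by \eqref{eq:cert}. Step 1 and the quotas also contribute at most a polynomial in $J$. Padding with a wrong arm requires (i) to fail, so its expected contribution is at most $\sum_j4Nt_jj^{-2}e^{-j^6}<\infty$. This proves the claim.

\emph{Regrets of types 1 and 2.} Put $Y_j=\delta^\top Q_j$ and $Y_0=0$. The rounding by $U$ is unbiased, and $\E[y_j\mid x_j]=\theta$. Therefore, on $\{k(x_j)=K\}$,
\[
\E[Y_j\mid x_j]=(j+2)^6\delta^\top A(x_j)\delta=0 .
\]
The complement has probability $O(e^{-2j})$, and $Y_j$ is polynomially bounded. Hence $\sum_j|\E Y_j|<\infty$.

Let $\mathcal G$ be the $\sigma$-field generated by the reward sequences and $U$. It determines all the lists, and it is independent of the shuffles in Step 4. Let $\bar Y_n$ interpolate the points $(t_j,Y_j)$ linearly, and put
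\[
e_n=\E[D_n\mid\mathcal G]-\bar Y_n .
\]
Up to slot $t_J$, the total variation of $(e_n)$ is at most $B+2\sum_{j\le J}|Y_j|$. On each later block $e_n$ is linear, because the whole block is shuffled. By \eqref{eq:max},
\[
e_{t_j}=\sum_{i\ne K}\delta_i\,(T_i(t_J)-Q_{j,i})^+\qquad(j\ge J).
\]
Each positive part decreases to zero from at most $T_i(t_J)$. Thus $e_n\to0$ almost surely, and its total variation is at most the integrable variable
\[
\Gamma=2B+2\sum_{j\le J}|Y_j|.
\]
Now $\R_1(n)$ is the total variation of $t\mapsto\E D_t$ on $[0,n]$. It is therefore at most $\E\Gamma+2\sum_j|\E Y_j|$. Also $\E D_n=\E\bar Y_n+\E e_n\to0$, by dominated convergence.

\emph{The other two regrets.} Let $n$ lie in block $j$, so that $\ln n\sim j^6$. If $j\le J$, then $|D_n|\le B$. If $j>J$, the list has $O(j^5)$ entries other than $K$, by \eqref{eq:quota}. The variance formula for sampling without replacement then gives $\mathrm{Var}(D_n\mid\mathcal G)=O(j^5)$. Consequently
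\begin{equation}\label{eq:r3}
\R_3(n)\le\max\{\E|Y_{j-1}|,\E|Y_j|\}+O(j^{5/2}).
\end{equation}
Outside an event of probability $O(e^{-2j})$, we have $\|x_j-\theta\|_\infty\le j^{-3/2}$. Condition on such an $x_j$. Antisymmetry gives
\[
\delta^\top\tau_j=-(j+2)^6(A(x_j)\delta)^\top\big(y_j-\theta-(y_{j,K}-\theta_K)\one\big),
\]
where $A(x_j)\delta=c+o(1)$. The term from arm $K$ has variance $O(j^2)$. The other $y_{j,i}$ are independent means of $(c_i+o(1))j^6$ samples. So $Y_j/j^3$ has bounded second moments and tends in law to $\mathcal N(0,\sum_ic_i\sigma_i^2)$, where $\sigma_i^2\le\theta_i(1-\theta_i)$ is the variance of arm $i$. With \eqref{eq:r3}, this proves the bound on $\R_3$.

Finally, \eqref{eq:quota}, \eqref{eq:max} and $\E B<\infty$ give $\E T_i(n)\sim c_i\ln n$ for $i\ne K$. The last claim follows from $\sum_ic_i|\delta_i|=2\max\{C_+,C_-\}$.
\end{IEEEproof}

\section{A Matching Lower Bound}\label{sec:lb}

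The user makes order $\ln n$ exploratory plays, and knows the value of each only to within order $1/\sqrt{\ln n}$. We show that the resulting error cannot be removed. As with efficiency bounds in estimation \cite[Ch.~8]{vdV}, the statement allows an exceptional set of measure zero. We write $|\cdot|$ for the Lebesgue measure of a set.

\begin{theorem}\label{thm:lb}
Let the rewards be Bernoulli. Suppose a policy has $\R_3(n)=o(n^a)$ for all $a>0$ and all $\theta\in\Omega$. Then, for every Borel set $\mathcal B\subset\Omega$,
\begin{equation}\label{eq:avg}
\liminf_{n\to\infty}\int_{\mathcal B}\frac{\R_3(n)}{\sqrt{V(\theta)\ln n}}\,d\theta\ge\sqrt{\frac2\pi}\,|\mathcal B|.
\end{equation}
In particular, for almost every $\theta$,
\[
\limsup_{n\to\infty}\R_3(n)/\sqrt{\ln n}\ge\sqrt{2V(\theta)/\pi}.
\]
\end{theorem}

\begin{IEEEproof}
Draw $\theta$ uniformly from $(0,1)^N$, and let $\P$ be the joint law of $\theta$ and the history. Let $p(x)$ be the standard normal mass of $[-x,x]$. Fix $x>0$ and a closed box $\mathcal B\subset\Omega$. We first show that the event
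\[
F=\{\theta\in\mathcal B,\ |D_n|\le x\sqrt{V(\theta)\ln n}\}
\]
satisfies
\begin{equation}\label{eq:box}
\limsup_n\P(F)\le|\mathcal B|\,p(x).
\end{equation}
The ranking of the arms is constant on $\mathcal B$. Number them accordingly, and use this numbering to define $D_n=\sum_iT_i(\theta_i-\theta_K)$ on the whole cube, where $T_i=T_i(n)$.

Let $S_i$ be the total reward from arm $i$. Under any policy, the $\theta_i$ are independent given the history, with laws $\mathrm{Beta}(S_i+1,T_i-S_i+1)$. Let $v_i$ be the posterior variance of $T_i\theta_i$. A standardized beta law tends to the normal law in Kolmogorov distance as both parameters grow. This distance is subadditive under convolution. Moreover, shifting a centered normal law cannot increase its mass on a symmetric interval. Hence, for a nonempty set $\mathcal S$ of arms with $K\notin\mathcal S$,
\begin{equation}\label{eq:anti}
\P\Big\{D_n^2\le y^2\sum_{i\in\mathcal S}v_i\ \Big|\ \text{history}\Big\}\le p(y)+o(1),
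\end{equation}
uniformly in $y\geq0$, as all $S_i$ and $T_i-S_i$ with $i\in\mathcal S$ tend to infinity.

We also use the strong law of large numbers in the following form. If $h_n\to\infty$, then on $\{T_i\ge h_n\}$ both $S_i/T_i-\theta_i$ and $v_i/T_i-\theta_i(1-\theta_i)$ tend to zero in probability.

\emph{Arm $K$ takes almost all slots.} Suppose that $\theta\in\mathcal B$ and $T_i\ge\sqrt n/N$ for some $i\ne K$. Outside an event of probability $o(1)$, $S_i/T_i$ is then bounded away from $0$ and $1$, and $v_i$ is at least a constant times $\sqrt n$. Applying \eqref{eq:anti} with $\mathcal S=\{i\}$ and $y\to0$ gives
\begin{equation}\label{eq:most}
\P(F,\ T_K<n-\sqrt n)\to0.
\end{equation}

\emph{Every other arm is explored.} We use the change of measure of \cite{LR}. Fix $\theta\in\mathcal B$, $i\ne K$ and $\epsilon\in(0,1/2)$. Form $\theta'$ by moving $\theta_i$ just past $\theta_K$, so that arm $i$ has rank $K$ and
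\[
(1-\epsilon)\,d(\theta_i,\theta_i')<(1-\epsilon/2)\,d_i .
\]
Under $\theta'$, the event $T_K\ge n-\sqrt n$ forces an accumulated error of order $n$. By the hypothesis, it has probability at most $n^{-1+o(1)}$. Under $\theta$, on $\{T_i\le(1-\epsilon)(\ln n)/d_i\}$, the log-likelihood ratio is at most $(1-\epsilon/2)\ln n$ outside an event of probability $o(1)$, by the strong law. Therefore
\begin{equation}\label{eq:lr}
\P_\theta\{T_K\ge n-\sqrt n,\ T_i\le(1-\epsilon)(\ln n)/d_i\}\to0 .
\end{equation}
By bounded convergence, we may integrate this over $\mathcal B$.

\emph{Balance requires further plays.} By \eqref{eq:most} and \eqref{eq:lr}, we may assume on $F$ that $T_i=(1-\epsilon)(\ln n)/d_i+r_i$ with $r_i\ge0$, for all $i\ne K$. Suppose that $C_+\ge C_-$; the other case is symmetric. Then
\[
\sum_{i>K}|\delta_i|r_i\ge(1-\epsilon)(C_+-C_-)\ln n-|D_n|.
\]
The function $z(1-z)/(\theta_K-z)$ increases on $(0,\theta_K)$. So, among $i>K$, the ratio $\theta_i(1-\theta_i)/|\delta_i|$ is smallest at $i=N$. It follows that
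\[
\sum_{i\ne K}\theta_i(1-\theta_i)T_i\ge(1-\epsilon)V(\theta)\ln n-O(\sqrt{\ln n}).
\]
Thus $\sum_{i\ne K}v_i\ge(1-2\epsilon)V(\theta)\ln n$ on $F$, outside an event of probability $o(1)$.

Let $H$ be the event that every $T_i$ is at least $\sqrt{\ln n}$ and $(S_i/T_i)_i\in\mathcal B$. It is determined by the history. The boundary of $\mathcal B$ is null, so $\P(F\setminus H)\to0$ and $\P(H)\le|\mathcal B|+o(1)$. Applying \eqref{eq:anti} on $H$ to all arms other than $K$ gives
\[
\P(F)\le|\mathcal B|\,p\big(x/\sqrt{1-2\epsilon}\big)+o(1).
\]
Letting $\epsilon\to0$ proves \eqref{eq:box}.

Every Borel subset of $\Omega$ can be approximated in measure by finite disjoint unions of closed boxes in $\Omega$. So \eqref{eq:box} holds for Borel sets. Integrating the complementary probabilities over $x$ and using Fatou's lemma gives \eqref{eq:avg}. Finally, fix $\epsilon$ and $n_0$. By \eqref{eq:avg}, the set on which $\R_3(n)\le(1-\epsilon)\sqrt{2V(\theta)(\ln n)/\pi}$ for all $n\ge n_0$ is null. This proves the last claim.
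\end{IEEEproof}

\emph{Remark:} The constant for $\R_0$ in Theorem~\ref{thm:bsl} is also optimal among balanced policies. Suppose that $\R_0(n)=n^{o(1)}$ on all Bernoulli instances in $\Omega$. Then \eqref{eq:lr} gives $\E T_i(n)\ge(1-o(1))(\ln n)/d_i$. The contributions to $\R_0$ from the arms above and below the target differ by exactly $\R_2$. So $\R_2(n)=o(\ln n)$ forces $\R_0(n)\ge(2\max\{C_+,C_-\}-o(1))\ln n$.

\section{Selective Learning in the Worst Case}\label{sec:mm}

We now allow any $1\le K\le N$ and any means. Put
\begin{gather*}
K'=N-K+1,\qquad v=\sqrt{N(\ln\kappa+2)/(8n)},\\
\gamma_+=\frac{\ln(eK)}{8v},\qquad\gamma_-=\frac{\ln(eK')}{8v}.
\end{gather*}
Algorithm~\ref{alg:asl} keeps the two-step selection rule of SL($K$) and changes its indices. Bonuses inversely proportional to the sample size were used in \cite{SZZ}. Different confidence levels for the two sides were used in \cite{SJR}. The storage is linear in $N$.

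\begin{algorithm}[ht]
\caption{Asymmetric selective learning (ASL($K$))}\label{alg:asl}
\begin{algorithmic}[1]
\State Play each arm once.
\For{each remaining slot}
\State Let $\mathcal O$ hold the $K$ arms with largest $\hX_{i,T_i}+\gamma_+/T_i$.
\State Play the arm in $\mathcal O$ with smallest $\hX_{i,T_i}-\gamma_-/T_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:asl}
On every instance, ASL($K$) satisfies
\[
\R_0(n)\le\Big(1+\frac1{e\ln(e\kappa)}\Big)\sqrt{\frac{nN(\ln\kappa+2)}2}+N .
\]
\end{theorem}

\begin{IEEEproof}
Let $Z\ge0$ be the least number such that, for all $s$,
\begin{align*}
\hX_{i,s}+\gamma_+/s&\ge\theta_i-Z\quad(i\le K),\\
\hX_{i,s}-\gamma_-/s&\le\theta_i+Z\quad(i\ge K).
\end{align*}
By \eqref{eq:line}, $\P(Z>x)\le K(eK)^{-x/v}+K'(eK')^{-x/v}$. Integrating over $x\ge v$ gives $\E Z\le v+2v/(e\ln(e\kappa))$.

Suppose an arm $i>K$ is played in the loop. Then $\mathcal O$ omits some arm $h\le K$, so the upper index of $i$ is at least $\theta_K-Z$. Suppose an arm $i<K$ is played. Since $\mathcal O$ contains some arm $h\ge K$, the lower index of $i$ is at most $\theta_K+Z$. Apply these facts at the last play of each arm. Its final count $T_i$ and total reward $S_i$ satisfy
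\begin{align*}
T_i\theta_K-S_i&\le\gamma_++1+T_iZ\quad(i>K),\\
S_i-T_i\theta_K&\le\gamma_-+1+T_iZ\quad(i<K).
\end{align*}
These bounds also hold if $T_i\le1$. By Wald's identity, the left sides have mean $|\delta_i|\,\E T_i$. Hence
\[
\R_0(n)\le n\E Z+(K'-1)\gamma_++(K-1)\gamma_-+N.
\]
If $K\le K'$, then
\begin{multline*}
(K'-1)\ln(eK)+(K-1)\ln(eK')\\
\le N\ln(eK)+K\ln(K'/K)\le N(\ln\kappa+2).
\end{multline*}
The case $K>K'$ is symmetric. The two middle terms of the regret bound therefore total at most $nv$, which proves the theorem.
\end{IEEEproof}

For the lower bound we use the threshold instances of \cite{FRPU}. They have only two mean values, so no cancellation is possible. As in \cite{FRPU,WGZW,GLX}, the difficulty is that many arms are sampled too rarely to be classified. The following lemma turns this into a regret bound that is uniform in the noise level.

\begin{lemma}\label{lem:pb}
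Let $f$ be the mass function of a finite sum $Y$ of independent Bernoulli variables, with total variance $\sigma^2$. For all integers $k$ and all $\epsilon\in(0,1/2]$,
\[
f(k-1)\ge e^{-\epsilon}f(k)-e^{-\epsilon^2\sigma^2/4}.
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $f(k-1)<e^{-\epsilon}f(k)$. Put $\psi(u)=\ln\E e^{-uY}$. The tilted mass function $f(j)e^{-\epsilon j-\psi(\epsilon)}$ is again that of a sum of independent Bernoulli variables, with mean $-\psi'(\epsilon)$. Such a law is unimodal, and its modes lie within $1$ of its mean \cite{Darroch}. The tilted mass increases from $k-1$ to $k$, so $k\le1-\psi'(\epsilon)$.

If the summands have means $q_i$, then for $0\le u\le\epsilon$,
\[
\psi''(u)=\sum_i\frac{q_i(1-q_i)e^{-u}}{(1-q_i+q_ie^{-u})^2}\ge\frac{\sigma^2}2 .
\]
Since $f(k)\le e^{\psi(\epsilon)+\epsilon k}$, we obtain
\begin{align*}
\ln(e^{-\epsilon}f(k))&\le\psi(\epsilon)-\epsilon\psi'(\epsilon)\\
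&=-\int_0^\epsilon u\psi''(u)\,du\le-\epsilon^2\sigma^2/4 .
\end{align*}
The right side of the claimed inequality is thus at most zero.
\end{IEEEproof}

\begin{theorem}\label{thm:mm}
For each $r\in\{0,1,2,3\}$ and all $n,N,K$,
\[
\R_r^*=\Theta\big(\min\{n,\sqrt{nN\ln(e\kappa)}\}\big),
\]
with universal constants. If $\kappa\to\infty$ and $n/(N\ln\kappa)\to\infty$, then
\[
1-o(1)\le\frac{\R_r^*}{\sqrt{nN\ln\kappa/8}}\le2+o(1).
\]
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from \eqref{eq:order}, Theorem~\ref{thm:asl} and $\R_0\le n$. It remains to bound $\R_2^*$ from below. Replacing each reward $X$ by $1-X$ if necessary, assume that $K=\kappa$.

Use Bernoulli arms with means $(1\pm\Delta)/2$, called high and low, where $0<\Delta\le1/2$. Put $\lambda=\ln\frac{1+\Delta}{1-\Delta}\in[2\Delta,3\Delta]$. The divergence between the two laws is $\Delta\lambda$. The ties are inessential, since $\R_2(n)$ is continuous in the Bernoulli means.

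\emph{Large $K$.} Fix $\epsilon\in(0,1/4]$, and let $K\ge K_0(\epsilon)$ be large. Put $m=n/((1-\epsilon)N)$. Take the largest $\Delta\le1/2$ with $m\Delta\lambda\le(1-\epsilon)\ln K$. Make each arm high independently with probability $p=K/N\le2/3$, and let $Y$ be the number of high arms.

Let $W_{i,s}$ be the number of ones minus the number of zeros in the first $s$ samples of arm $i$. Call the arm \emph{quiet} if
\[
|W_{i,s}|\le\Delta m+2\sqrt{m/\epsilon}\quad\text{for all }s\le m .
\]
By Kolmogorov's inequality, each arm is quiet with probability at least $1-\epsilon/4$, independently of the others. By Hoeffding's inequality, at most $\epsilon N/2$ arms fail to be quiet, outside an event of probability $e^{-\epsilon^2N/8}$. At most $(1-\epsilon)N$ arms are played more than $m$ times. Outside that event, therefore, at least $\epsilon N/2$ quiet arms are played at most $m$ times.

Given the history before slot $t$ and the choice $I_t$, the states of the arms are independent. An arm played $s$ times has posterior log-odds $\ln\frac p{1-p}+\lambda W_{i,s}$. Its posterior probability $q_i$ of being high thus satisfies
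\[
q_i(1-q_i)\ge p(1-p)e^{-\lambda|W_{i,s}|}.
\]
For a quiet arm with $s\le m$, we have
\[
\lambda|W_{i,s}|\le(1-\epsilon)\ln K+\sqrt{12(\ln K)/\epsilon}.
\]
Let $f$ and $\sigma^2$ be the posterior mass function and variance of the number of high arms other than $I_t$. Since $p(1-p)\ge K/(3N)$, we get $\sigma^2\ge K^{\epsilon/2}$ outside the exceptional event.

Define
\[
M_t=\{Y=K,\ I_t\text{ low}\}\cup\{Y=K-1,\ I_t\text{ high}\},
\]
and put $q=q_{I_t}$. The posterior probability of $M_t$ is $(1-q)f(K)+qf(K-2)$. That of $\{Y=K\}$ is $(1-q)f(K)+qf(K-1)$. By Lemma~\ref{lem:pb},
\[
\P(M_t)\ge e^{-\epsilon}\P(Y=K)-e^{-\epsilon^2K^{\epsilon/2}/4}-e^{-\epsilon^2N/8}.
\]
The binomial variable $Y$ has mode $K$ and variance at most $K$. Chebyshev's inequality therefore gives $\P(Y=K)\ge3/(16\sqrt K+4)$. Hence, for large $K_0$,
\[
\P(M_t)\ge\tfrac12(1-2\epsilon)\,\P(Y\in\{K-1,K\}).
\]
When $Y=K$ the target is the high mean, and when $Y=K-1$ it is the low mean. On each such instance, all errors have size $\Delta$ and the same sign. Averaging over these instances shows that one of them has
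\[
\R_2(n)\ge(1-2\epsilon)\,n\Delta/2 .
\]
With $\epsilon=1/4$, this gives the claimed order for $K\ge K_0(1/4)$. If $n/(N\ln K)\to\infty$, then $\Delta\sim(1-\epsilon)\sqrt{N\ln K/(2n)}$. Letting $\epsilon\to0$ gives the claimed constant.

\emph{Bounded $K$.} The usual argument \cite{ACFS} suffices. Let $\P_0$ be the law of the history with $K-1$ high arms, and let $T$ count the plays of these arms. Some low arm $i$ has $\E_0T_i\le n/K'\le\min\{n/2,2n/N\}$. Let $\P_1$ be the law when this arm is high as well. Take $\Delta=\min\{1/2,\sqrt{N/(48n)}\}$. By Pinsker's inequality, the two laws are within $1/4$ in total variation. Their type~2 regrets add up to
\[
\Delta\,\E_0T+\Delta\,\E_1[n-T-T_i]\ge\Delta\Big(\frac{3n}4-\E_0T_i\Big)\ge\frac{n\Delta}4 .
\]
This has the claimed order when $K<K_0(1/4)$.
\end{IEEEproof}

For the median, Theorem~\ref{thm:mm} shows that the classic rate $\sqrt{nN}$ must be multiplied by $\sqrt{\ln N}$.

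\section{The Minimax Constant for Type 2 Regret}\label{sec:sharp}

We now close the factor of two in Theorem~\ref{thm:mm} for the type~2 regret, when $\kappa\ge\rho N$ for a fixed $\rho>0$. The policy first finds an interval $[a,b]$ that nearly contains the target and contains few means, much as in Floyd--Rivest selection \cite{FR}. It then uses sequential tests \cite{Wald} to find a point $z$ close to the target. These tests may leave too few slots to bring the average reward to $z$. A random choice made before the tests makes up the difference in expectation.

Let $C_0$ be a large constant depending only on $\rho$, and let $\epsilon>0$ be small. In this section put
\begin{gather*}
m=\frac nN,\quad v=\sqrt{\frac{\ln N}{8m}},\quad\gamma=vm,\quad w=\frac v{1-C_0\epsilon},\\
k=\lceil\epsilon^2N\rceil,\qquad\alpha=1-K/N .
\end{gather*}
Note that $8\gamma v=\ln N$ and $N\gamma=nv$.

Algorithm~\ref{alg:hsl} forms a set $H$ of high arms and a set $L$ of low arms. To \emph{steer to $z$} means to use all remaining slots as follows. While the rewards collected during steering total at most $z$ times their number, play a uniformly random arm of $H$. Otherwise play a uniformly random arm of $L$. This is Blackwell's approachability rule in one dimension \cite{Blackwell}.

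\begin{algorithm}[ht]
\caption{Hedged selective learning (HSL($K$))}\label{alg:hsl}
\begin{algorithmic}[1]
\State Run ASL($K$) with horizon $\lceil\epsilon^2n\rceil$. Let $y$ be its average reward, and put $\phi(x)=\epsilon^2(v+|x-y|)$.
\State Sample each arm $i$ afresh until its count $s$ and reward sum $S$ satisfy $s=\lceil\epsilon^2m\rceil$ or $|S-ys|>\epsilon^2\gamma$. Put $x_i=S/s$. Let $H$ hold the first $K-k$ arms and $L$ the last $N-K-k$ arms, in decreasing order of $x_i$. Put
\[
a=\max_{i\in L}(x_i+\phi(x_i)),\quad b=\min_{i\in H}(x_i-\phi(x_i)).
\]
Let $n'$ be the number of slots left.
\State If $b-a\le2w$, steer to $(a+b)/2$.
\State Otherwise, with probability $p=w/(b-a)$, steer to $z_0=\alpha b+(1-\alpha)a$.
\State Otherwise, reset all counts $T_i$ and sums $S_i$ to zero, and put $l=a+w$, $u=b-w$. While $u-l\ge\epsilon v$, do the following.
\Statex (a) While some arm has $uT_i-\gamma<S_i<lT_i+\gamma$, play it.
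\Statex (b) If at least $K$ arms have $S_i\ge lT_i+\gamma$, raise $l$ by $\epsilon v$. Otherwise lower $u$ by $\epsilon v$.
\State Put $z=l$, $z'=(z-pz_0)/(1-p)$, $T=\sum_iT_i$ and $S=\sum_iS_i$. Steer to the point $z''\in[a,b]$ that brings $S+(n'-T)z''$ closest to $n'z'$.
\end{algorithmic}
\end{algorithm}

The policy stops at slot $n$, even if Step 5 is unfinished.

\begin{theorem}\label{thm:sharp}
Fix $\rho>0$. If $N\to\infty$, $\kappa\ge\rho N$ and $n/(N\ln N)\to\infty$, then
\[
\R_2^*=(1+o(1))\sqrt{\frac{nN\ln N}8}.
\]
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:mm}, it suffices to show that HSL($K$) has
\[
\R_2(n)\le nw+(O(\epsilon)+o(1))\,nv
\]
on every instance. Below, the constants in $O(\cdot)$ depend only on $\rho$. The terms $o(\cdot)$ are for fixed $\epsilon$ and are uniform over instances. Both $N$ and $\sqrt n$ are $o(nv)$. For large $N$, we have $\alpha,1-\alpha\ge\rho/2$ and $n'\ge(1-3\epsilon^2)n$.

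\emph{Steps 1 and 2.} By Theorem~\ref{thm:asl}, Step 1 contributes $O(\epsilon nv)$ to the regret, and $\E|y-\theta_K|=O(v/\epsilon)$. In Step 2 each arm ends with $|S-ys|\le\epsilon^2\gamma+1$. That step therefore contributes at most
\[
N(\epsilon^2\gamma+1)+N\lceil\epsilon^2m\rceil\,\E|y-\theta_K|=O(\epsilon nv).
\]

Using the samples of Step 2, define
\[
Z_i=\sup_s\big(|\hX_{i,s}-\theta_i|-\epsilon^4\gamma/s\big)^+,\qquad\zeta=\frac1k\sum_iZ_i .
\]
By \eqref{eq:line}, $\E Z_i\le2v/(\epsilon^4\ln N)$, so $\E\zeta=o(v)$. Either stopping condition implies $\epsilon^4\gamma/s\le\phi(x_i)$. Thus $|x_i-\theta_i|\le\phi(x_i)+Z_i$, and
\begin{equation}\label{eq:pools}
\theta_i\le a+Z_i\ \ (i\in L),\qquad\theta_i\ge b-Z_i\ \ (i\in H).
\end{equation}

The functions $x\pm\phi(x)$ are increasing, so $b=\beta-\phi(\beta)$ with $\beta=\min_{i\in H}x_i$. At least $k$ of the best $K$ arms lie outside $H$, and one of these has $Z_i\le\zeta$. Hence $\theta_K\le\beta+\phi(\beta)+\zeta$. If $\theta_K>b$, it follows that $|\beta-\theta_K|\le\phi(\beta)+\zeta$. Since $\phi$ is $\epsilon^2$-Lipschitz, we then have $\phi(\beta)\le2\phi(\theta_K)+\zeta$. In all cases,
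\[
(\theta_K-b)^+\le4\phi(\theta_K)+3\zeta .
\]
The same bound holds for $(a-\theta_K)^+$. So the quantity $\xi=(\theta_K-b)^++(a-\theta_K)^+$ has mean $O(\epsilon v)+o(v)$.

\emph{Steering.} Condition on the past and on $\zeta$. Let $W_r$ be the reward of the first $r$ slots of steering to $z$, minus $rz$. Put $\eta=\zeta+\max\{z-b,a-z,0\}$. Since $|H|,|L|\ge k$, \eqref{eq:pools} shows that a random arm of $H$ has mean at least $z-\eta$, and a random arm of $L$ has mean at most $z+\eta$. Every steering target in the algorithm lies in $[0,1]$. Hence
\[
\E W_{r+1}^2\le\E W_r^2+2\eta\,\E|W_r|+1,
\]
and induction gives
\begin{equation}\label{eq:steer}
(\E W_r^2)^{1/2}\le r\eta+\sqrt r .
\end{equation}
In Step 3, the steering target is within $w+\xi$ of $\theta_K$, and $\eta\le\zeta+\xi$. The conditional bias of the last $n'$ slots is then at most $n(w+2\xi+\zeta)+\sqrt n$, as required. Assume from now on that $b-a>2w$.

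\emph{Accuracy of Step 5.} For the analysis, run Steps 5 and 6 on independent samples whatever the outcome of Step 4. If time runs out in Step 5, define $z$ as the point of the current interval $[l,u]$ nearest to $\theta_K$, and define $z'$, $S$ and $T$ as in Step 6.

Using the samples of Step 5, put
\[
Z=\sup_{i,s}\big(|\hX_{i,s}-\theta_i|-\gamma/s\big)^+ .
\]
By \eqref{eq:line}, $\P(Z>x)\le2N^{1-x/v}$, so $\E(Z-v)^+=o(v)$. When $l$ is about to be raised, some arm $i\ge K$ has $S_i\ge lT_i+\gamma$, so $\theta_K\ge l-Z$. When $u$ is about to be lowered, some arm $i\le K$ has $S_i\le uT_i-\gamma$, so $\theta_K\le u+Z$. The distance from $\theta_K$ to $[l,u]$ is thus always at most $\max\{w+\xi,Z+\epsilon v\}$. Consequently
\begin{equation}\label{eq:z}
|z-\theta_K|\le w+\xi+(Z-v)^++2\epsilon v .
\end{equation}

The intervals $[l,u]$ are nested and contain $z$. The condition for playing an arm, applied at its last play, therefore gives
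\begin{equation}\label{eq:last}
|S_i-zT_i|\le\gamma+1,\qquad T_i\le T^*:=2m/\epsilon+1 .
\end{equation}

\emph{Step 6 almost always meets its goal.} Put $M_L=\sum_{i\in L}(S_i-\theta_iT_i)$ and $T_L=\sum_{i\in L}T_i$, and define $M_H$ and $T_H$ likewise. Both $M_L$ and $M_H$ are martingales stopped within $n$ steps, so their absolute values have mean at most $\sqrt n$. By Markov's inequality, the bound
\begin{equation}\label{eq:good}
N+T^*\sum_iZ_i+|M_L|+|M_H|\le\epsilon nv
\end{equation}
fails with probability $o(1)$. Suppose that it holds. Then \eqref{eq:pools} and \eqref{eq:last} give
\begin{align*}
(z-a)T_L&\le(\alpha+\epsilon)nv,\\
(b-z)T_H&\le(1-\alpha+\epsilon)nv .
\end{align*}
Both $z-a$ and $b-z$ are at least $w$. The other $2k$ arms take at most $2kT^*=O(\epsilon n)$ slots. So $T\le n(v/w+O(\epsilon))$, which is less than $n'$ if $C_0$ is large. In particular, Step 5 finishes.

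We claim that
\begin{equation}\label{eq:feas}
S+(n'-T)a\le n'z'\le S+(n'-T)b .
\end{equation}
We prove the right inequality, which reads $bT-S\le n'(b-z')$. The left one follows by reflection, with $1-\alpha$ in place of $\alpha$. By the bounds above,
\begin{align*}
\sum_{i\in L}(bT_i-S_i)&=(b-z)T_L+\sum_{i\in L}(zT_i-S_i)\\
&\le(\alpha+\epsilon)\,nv\,\frac{b-a}{z-a}.
\end{align*}
The corresponding sum over $H$ is at most $\epsilon nv$, by \eqref{eq:pools} and \eqref{eq:good}. The sum over the other arms is at most $2k(T^*(b-z)+\gamma+1)=O(\epsilon n)(b-z)$.

On the other hand, put $g=b-z-w\ge0$. The definitions of $p$ and $z_0$ give
\[
b-z'=(b-a)\,\frac{g+\alpha w}{g+z-a}.
\]
Since $\alpha w\le z-a$ and $g+z-a\le b-a$, it follows that
\[
b-z'\ge\alpha w\,\frac{b-a}{z-a},\qquad b-z'\ge\alpha(b-z)\ge\alpha w .
\]
Adding the three sums yields
\[
bT-S\le n(b-z')\,(v/w+O(\epsilon))\le n'(b-z')
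\]
if $C_0$ is large. This proves \eqref{eq:feas}. Hence $S+(n'-T)z''=n'z'$ whenever \eqref{eq:good} holds.

Suppose instead that \eqref{eq:good} fails. Since $p<1/2$, we have $|z'-z|\le2w$. Comparing with the choice $z''=z$ and using \eqref{eq:last},
\[
|S+(n'-T)z''-n'z'|\le N(\gamma+1)+2nw .
\]
This also holds when time runs out, since then $T=n'$. The failure of \eqref{eq:good} therefore contributes $o(nv)$ in expectation.

\emph{Combining the branches.} We have $pz_0+(1-p)z'=z$. By \eqref{eq:steer}, the expected reward of Steps 4--6, given Steps 1 and 2, equals the conditional mean of $n'z$, up to an error whose absolute value has mean $o(nv)$. Together with \eqref{eq:z} and the bounds for Steps 1--3, this proves the required bound. Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

The constant in Theorem~\ref{thm:sharp} is the same for all interior quantiles. The guarantee of HSL($K$) concerns the expected total reward, and a single run may deviate from it by much more.

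\section{Numerical Example}\label{sec:num}

We evaluate the constants on the Bernoulli means $(0.9,0.8,0.7,0.6,0.5)$ used in \cite{GK}, with $K=3$. These values come from the formulas, not from simulation. We get $C_+\approx5.61$, $C_-\approx6.72$,
\[
c\approx(14.2,\ 38.9,\ 0,\ 44.3,\ 11.5),\qquad V\approx21.0 .
\]
The bound of \cite{GK} on $\R_1$ and $\R_2$ has leading term $240\ln n$. Under BSL($K$), $\R_1$ is bounded, $\R_2$ tends to zero, and $\R_3$ is asymptotically at most $3.66\sqrt{\ln n}$. Balancing costs little here. It gives $\R_0\approx13.4\ln n$, against the lower bound $(C_++C_-)\ln n\approx12.3\ln n$ that holds without any balance requirement.

\section{Conclusion}\label{sec:conc}

When the target rank is interior, the logarithmic cost of exploration can be cancelled. On a fixed instance, the type~1 regret stays bounded, the type~2 regret vanishes, and the remaining pathwise error has order $\sqrt{\ln n}$ with an explicit optimal constant. In the worst case, cancellation does not change the order of the regret, which exceeds that of the classic problem by the factor $\sqrt{\ln(e\kappa)}$ for long horizons.

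Several questions remain. Theorem~\ref{thm:bsl} is asymptotic and its blocks are very long, so a balanced policy for practical horizons would be useful. The leading minimax constants of $\R_0$, $\R_1$ and $\R_3$ as $\kappa\to\infty$ are known only within a factor of two, as is that of $\R_2$ when also $\kappa=o(N)$. Finally, our results concern one user. We do not know how much cancellation survives when several prioritized users can collide.

\end{document}
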